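\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}

\title{Aperture-Independent DOA Estimation via\\ Hankel-Structured Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many elements of an $n$-element uniform linear array (ULA) must be read for Hankel nuclear-norm minimization to restore a snapshot of $r$ sources exactly. Bokaei, Razavikia, Amini and Rini gave a bound of order $\bar\mu r^2\log^3 n$, where $\bar\mu$ is the average leverage score, assuming known scores and a condition on the singular vectors. We show that $O(r\log(2r/\delta))$ elements suffice for the same program, with probability $1-\delta$, however large $n$ is. The array is drawn without knowledge of the sources, and no separation, incoherence or amplitude condition is needed. A lower bound for all signal-independent arrays shows that this order is optimal when $2\le r\le\sqrt{n}/2$ and $n^{-10}\le\delta\le 1/(2r)$. We also show that independent sampling in proportion to the leverage scores cannot remove the dependence on $n$.
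\end{abstract}

\noindent\textbf{Index Terms:} Direction of arrival, Hankel matrix completion, sparse arrays, leverage scores, off-the-grid compressed sensing.

\section{Introduction}

One snapshot of a ULA that receives $r$ far-field sources is a sum of $r$ sinusoids, whose frequencies encode the directions of arrival (DOAs). If the frequencies lie on the Fourier grid, $\ell_1$ minimization recovers them from $O(r\log n)$ random elements \cite{crt}. Off the grid, atomic-norm minimization succeeds with about $r\log r\log n$ elements, provided that the sources are separated and have random phases \cite{tang}.

The EMaC method of Chen and Chi \cite{chenchi} fills in the missing elements by minimizing the nuclear norm of a Hankel matrix. It succeeds with $O(\mu r\log^4 n)$ uniform samples, where $\mu$ is an incoherence parameter; see also \cite{ye}. Bokaei et al.\ \cite{bokaei} carried leverage-score sampling \cite{cbsw} over to this setting. They use a first snapshot to choose the elements read in a second, and their theorem replaces the largest score by the average one. For unstructured matrices, the surplus logarithms of nuclear-norm completion have recently been removed \cite{hariri,yan}, and the remaining factor $\log n$ is necessary there. All guarantees for EMaC in these works also grow with the aperture $n$.

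In this paper, we remove the aperture from the bound. Our array consists of at most $42$ translates of one random pattern, dilated by a random prime. With $O(r\log(2r/\delta))$ elements, EMaC recovers any fixed scene of $r$ sources with probability $1-\delta$. At the confidence level $\delta=n^{-10}$ of \cite{bokaei}, this is $O(r\log n)$. At any fixed confidence level, it is $O(r\log 2r)$ for every $n$.

The closest precedent we know for independence of the ambient dimension is due to Barvinok, Lee and Novik \cite{bln}. They construct centrally symmetric polytopes of dimension $r^{1+o(1)}$, with arbitrarily many vertices, in which most $r$-sets span a face. That statement concerns $\ell_1$ recovery with a freely designed measurement matrix. Here the measurements are array elements, the sources may be arbitrarily close, and the norm is a nuclear norm.

The main step of our proof splits the large Hankel problem into small weighted ones without any loss in the nuclear norm of the signal. The weights come from a bounded flow, built as in the work of Laczkovich \cite{lacz} and Marks and Unger \cite{marks} on circle squaring. Random dilation is a familiar hashing device in sparse Fourier algorithms (see, e.g., \cite{boufounos}). Signal-independent bounds on leverage scores were used for sampling in \cite{avron,emm}. Other borrowed tools are credited where they appear.

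\medskip\noindent\textbf{Notations:}
We write $[L]=\{0,\dots,L-1\}$ and $\e(\theta)=\exp(\mathrm{j}2\pi\theta)$, and $\|\theta\|_\T$ is the distance from $\theta$ to $\Z$. An \emph{$s$-term sum} is a linear combination of at most $s$ sequences $k\mapsto\e(\theta k)$ with real $\theta$. The Hankelization of $g$ is $\Hs_M(g)=(g_{i+j})_{i,j\in[M]}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^{\rm H}B)$. If $B=U\Sigma V^{\rm H}$ is a compact SVD, we put
\[
\sgn B=UV^{\rm H},\qquad \Pc_B^\perp X=(I-UU^{\rm H})X(I-VV^{\rm H}),\qquad \Pc_BX=X-\Pc_B^\perp X .
\]
The letters $C,c$ denote positive universal constants that may change from line to line. Logarithms are natural.

\section{System Model}

The ULA has $n=2N-1$ elements at half-wavelength spacing. Sources at angles $\phi_\ell$ with amplitudes $b_\ell\in\mathbb{C}$ produce the snapshot
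\begin{equation}\label{eq:model}
y_k=\sum_{\ell=1}^r b_\ell\,\e(-\tau_\ell k),\qquad \tau_\ell=\tfrac12\sin\phi_\ell,\quad k\in[n].
\end{equation}
Amplitudes may vanish, so $r$ is only an upper bound on the number of sources, and $y$ is an arbitrary $r$-term sum. We observe $y_k$ without noise for $k$ in a set $\Omega\subset[n]$.

\section{Proposed method}

The missing elements are interpolated by the program used in \cite{chenchi,bokaei}:
\begin{equation}\label{eq:emac}
\min_{g\in\mathbb{C}^n}\ \|\Hs_N(g)\|_*\quad\text{s.t.}\quad g_k=y_k\ \text{ for all } k\in\Omega .
\end{equation}
We change only the choice of $\Omega$. The following fixed distribution takes the place of the leverage scores.

\begin{definition}\label{def:pi}
For $M\ge1$ and $k\in[2M-1]$, let $w_k=\min\{k+1,2M-1-k\}$ be the length of the $k$th anti-diagonal of an $M\times M$ matrix. The distribution $\pi^{(M)}$ on $[2M-1]$ is given by $\pi_k\propto w_k^{-3/4}$.
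\end{definition}

Algorithm~\ref{alg} draws a pattern from $\pi^{(M)}$, with $M$ at most polynomial in $r/\delta$, and stretches it over the aperture by a stride $a$. A stretched pattern alone cannot distinguish frequencies that differ by a multiple of $1/a$. The translates resolve this ambiguity. The universal constants $C_0,C_1$ are fixed in the appendices.

\begin{algorithm}[ht]
\caption{Array selection and Hankel interpolation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $n=2N-1$, $r$, $\delta$. Put $M_0=\lceil(2r/\delta)^{C_0}\rceil$.
\If{$N<2M_0^3$}
\State Put $a=1$ and $\mathcal O=\{0\}$.
\Else
\State Put $Q=N/(2M_0)$ and draw $a$ uniformly from the primes in $(Q,2Q]$.
\State Put $\alpha_0=0$ and draw $\alpha_1,\dots,\alpha_5$ independently and uniformly from $\Z_a$.
\State Put $\mathcal O=\{o\in[2a]: o\equiv\alpha_\nu+\alpha_{\nu'}\ (\mathrm{mod}\ a)\text{ for some }0\le\nu\le\nu'\le5\}$.
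\EndIf
\State Put $M=\lfloor N/a\rfloor$ and $m=\lceil C_1r\log(168M/\delta)\rceil$.
\State Let $\Lambda$ consist of $2M-1$, $2M$ and $m$ independent draws from $\pi^{(M)}$.
\State Read the elements in $\Omega=(\mathcal O+a\Lambda)\cap[n]$.
\State \textbf{Output:} a solution of \eqref{eq:emac}.
\end{algorithmic}
\end{algorithm}

When $r<N$, Prony's method extracts the DOAs from the completed snapshot.

\section{Guarantee for perfect recovery}

We first recall the result to be improved. Let $\Hs_N(y)=U\Sigma V^{\rm H}$ have rank $r$, let $A_k$ be the indicator of the $k$th anti-diagonal scaled to unit Frobenius norm, and let
\[
\mu_k=\frac nr\max\{\|U^{\rm H}A_k\|_{\rm F}^2,\|A_kV\|_{\rm F}^2\}.
\]
Theorem~1 of \cite{bokaei} states that \eqref{eq:emac} succeeds with probability $1-n^{-10}$ if the elements are chosen independently with probabilities
\[
p_k\ge\min\{1,\max(c\mu_kr^2\log^3n,1)/n\},
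\]
and if an end row of $U$ and an end row of $V$ have squared norm at least $1/(8\log n)$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $n$ be odd, $r\ge1$ and $0<\delta\le1/2$. The array of Algorithm~\ref{alg} always satisfies
\[
|\Omega|\le Cr\log(2r/\delta).
\]
For every $y$ of the form \eqref{eq:model}, with probability at least $1-\delta$, $y$ is the unique solution of \eqref{eq:emac}.
\end{theorem}

The proof occupies Appendices~\ref{app:lev}--\ref{app:main}. With $\delta=n^{-10}$ and $r\le n$, the theorem reduces $\bar\mu r^2\log^3n$ to $r\log n$, and it needs neither the scores nor a first snapshot. It also drops the end-row condition, which by Lemma~\ref{lem:lev} below can hold only when $n\le Cr^2\log n$.

If the probabilities $p_k$ may depend on the signal, as in \cite{bokaei}, take $\delta=1/2$ and fix one successful array. This shows that every $y$ admits $p_k\in\{0,1\}$ with $\sum_kp_k\le Cr\log(2r)$ for which recovery is certain.

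\section{Lower bounds}

Prony's method needs only $2r$ consecutive noiseless samples, so the following limits concern the program \eqref{eq:emac} rather than identifiability. Both are proved in Appendix~\ref{app:lower}. The first allows any dependence among the selected elements.

\begin{theorem}\label{th:lower}
Let $2\le r\le N$. Let $\Omega$ be a random subset of $[n]$ such that each $y$ of the form \eqref{eq:model} solves \eqref{eq:emac} with probability at least $1-\delta$. Then
\[
\E|\Omega|\ge\frac{\lfloor r/2\rfloor}{5}\log\frac1{\delta+r/N}.
\]
\end{theorem}

Hence, for $2\le r\le\sqrt n/2$ and $n^{-10}\le\delta\le1/(2r)$, the optimal size of a signal-independent array is $\Theta(r\log(1/\delta))$. The second bound shows that no sharper analysis of independent sampling in proportion to the scores could give Theorem~\ref{th:main}.

\begin{theorem}\label{th:iid}
For every $N\ge3$ there is a three-source snapshot $y$ whose scores $\mu_k$ are all equal and which has the following property. If the elements are chosen independently with probability $m/n$, then $y$ solves \eqref{eq:emac} with probability at most $10m\exp(10m)/n$.
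\end{theorem}

\section{Conclusion}

Hankel nuclear-norm minimization restores any fixed scene of $r$ sources from a number of elements that does not depend on the aperture. This number has optimal order in the range given after Theorem~\ref{th:lower}. For constant $\delta$, a factor $\log r$ remains between our upper and lower bounds. Like the theorem of \cite{bokaei}, the result concerns noiseless data. The constants are large and have not been optimized, and we make no claim about numerical performance.

\appendix

\section{Leverage scores of sums of sinusoids}\label{app:lev}

Bounds of order $s^2/L$ like the one below are known; see \cite{emm,ostrovskii} and the references there. The trigonometric polynomial that starts our proof is the one used by Ostrovskii \cite{ostrovskii}.

\begin{lemma}\label{lem:lev}
Let $f$ be an $s$-term sum, $i\in[L]$ and $d_i=\min\{i+1,L-i\}$. Then
\[
|f(i)|^2\le C\min\Big\{\frac{s^2}L,\frac s{\sqrt{Ld_i}}\Big\}\sum_{j\in[L]}|f(j)|^2 .
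\]
\end{lemma}

\begin{proof}
The claim is trivial if $L\le4s$, so let $L>4s$. By scaling and reflection, assume that $f$ is a unit vector on $[L]$ and that $d_i=i+1$. Put $K=\lceil L/2\rceil\ge d_i$ and $\gamma=s/K<1/2$. Write $f(k)=\sum_{l=1}^sc_lz_l^k$ with distinct unimodular $z_l$. Let $v(z)=(z^j)_{j\in[K]}$, and let $\Pi$ be the orthogonal projector onto the span of the $v(z_l)$.

On the unit circle, $1-\|\Pi v(z)\|^2/K$ takes values in $[0,1]$, has mean $1-\gamma$, and vanishes at each $z_l$. By the Fej\'er--Riesz theorem it equals $|G(z)|^2$, where $G(z)=\sum_{j\in[K]}g_jz^j$ has no zeros in the open disc. Set $g_j=0$ for $j\notin[K]$. The matrix $T=(g_{k-x})_{0\le x\le i,\,k\in[L]}$ has norm at most $1$. Also $Tf=0$, because $G(z_l)=0$ and $i+K\le L$. So $T^{\rm H}T\preceq I-ff^{\rm H}$, and the $(i,i)$ entry gives
\begin{equation}\label{eq:tail}
|f(i)|^2\le1-\sum_{j\le i}|g_j|^2=\gamma+\sum_{j>i}|g_j|^2 .
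\end{equation}

The function $u=-\log|G|^2\ge0$ is the Poisson integral of its boundary values. Give the circle length one. The boundary set $\{u>1\}$ is a union of disjoint open arcs $J$ of total length at most $2\gamma<1$. Off these arcs $u\le2(1-|G|^2)$, so the integral of $u$ there is at most $2\gamma$.

If $|z|=1\le|\zeta|$ and $0<\rho<1$, then
\[
|\rho z-\zeta|^2-\rho|z-\zeta|^2=(1-\rho)(|\zeta|^2-\rho)\ge0 .
\]
Applying this to the zeros of $G$ gives $u(\rho z)\le u(z)+K\log(1/\rho)$. Take for $z$ an endpoint of $J$, where $u(z)=1$, and take $\rho=1-|J|/2$. The Poisson kernel at $\rho z$ is at least $c/|J|$ on $J$. Therefore
\[
m_J:=\int_Ju\le C|J|(1+K|J|).
\]
The first bound now follows from \eqref{eq:tail}:
\[
|f(i)|^2\le1-|g_0|^2\le u(0)\le2\gamma+\sum_Jm_J\le C(\gamma+K\gamma^2)\le Cs^2/L .
\]

For the second bound take $\rho=1-1/d_i$, so that $\rho^{2j}\le1/2$ for $j>i$. By \eqref{eq:tail} and Parseval's identity,
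\[
|f(i)|^2\le2\int_0^1\big(1-|G(\rho\e(\theta))|^2\big)d\theta\le2\int_0^1\min\{1,u(\rho\e(\theta))\}\,d\theta .
\]
Split the boundary values of $u$ over the arcs and their complement, and use the subadditivity of $\min\{1,\cdot\}$. The complement contributes at most $2\gamma$ to the last integral. An arc with $K|J|\le1$ contributes at most $m_J\le C|J|$. The Poisson kernel is at most $C/(d_ix^2)$ at angular distance $x$, so any longer arc contributes at most
\[
|J|+2\int_0^\infty\min\Big\{1,\frac{Cm_J}{d_ix^2}\Big\}dx\le|J|+C\sqrt{m_J/d_i}\le C|J|\sqrt{K/d_i}.
\]
The total is at most $C\gamma\sqrt{K/d_i}\le Cs/\sqrt{Ld_i}$.
\end{proof}

\section{Completion of a small Hankel matrix}

We use the matrix Freedman inequality \cite[Cor.~1.3]{tropp}. Let $W$ be a finite sum of $d\times d$ martingale differences $D_j$ with $\|D_j\|\le R$. Suppose that $\sum_j\E_{j-1}D_jD_j^{\rm H}$ and $\sum_j\E_{j-1}D_j^{\rm H}D_j$ have norm at most $\sigma^2$, where $\E_{j-1}$ denotes conditional expectation given the past. Then
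\begin{equation}\label{eq:freedman}
\Pr(\|W\|\ge t)\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
\end{equation}
The certificate below is a damped version of Gross's golfing scheme \cite{gross} that uses one sample per step. We analyze it with the hyperbolic-cosine potential of Pinelis \cite{pinelis}.

\begin{lemma}\label{lem:base}
Let $B=\Hs_M(f)$ for an $r$-term sum $f$, let $0<\delta'\le1/2$, and put $\lambda=\log(2M/\delta')$. Draw $k_1,\dots,k_m$ independently from $\pi^{(M)}$, where $m\ge C_1r\lambda$. With probability at least $1-\delta'$, every $X=\Hs_M(h)$ with $h_{k_1}=\dots=h_{k_m}=0$ satisfies
\begin{equation}\label{eq:nsp}
\|X\|_*\le Cr\|\Pc_B^\perp X\|_*,\qquad|\langle\sgn B,X\rangle|\le\tfrac1{10}\|\Pc_B^\perp X\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Write $B=U\Sigma V^{\rm H}$ and $\Pc=\Pc_B$. The ranges of $U$ and $V$ consist of $r$-term sums. By Lemma~\ref{lem:lev}, their $i$th rows have squared norm at most $Cr/\sqrt{Md_i}$. We use only this bound and $\operatorname{rank}B\le r$. Both hold trivially for $r=M$, so we may assume $r\le M$.

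\emph{Step 1: one sample.} Put $\omega_k=(M/w_k)^{1/4}\ge1$ and $\|Z\|_\omega^2=\sum_{i,j}\omega_{i+j}|Z_{ij}|^2$. Since $\sum_kw_k^{-3/4}\le8M^{1/4}$, we have $1/(\pi_kw_k)\le8\omega_k$. Let $J_k$ be the indicator of the $k$th anti-diagonal, so $\|J_k\|=1$. For every matrix $W$,
\begin{equation}\label{eq:two}
\|\Pc W\|_\omega\le C\sqrt r\,\|W\|,\qquad\|\Pc J_k\|_{\rm F}^2\le Cr\sqrt{w_k/M}=Cr/\omega_k^2 .
\end{equation}
For the first bound, write $\Pc W=UU^{\rm H}W+(I-UU^{\rm H})WVV^{\rm H}$. Sum the first term by rows and the second by columns, using $w_{i+j}\ge\max\{d_i,d_j\}$ and $\sum_i(M/d_i)^{1/4}(Md_i)^{-1/2}\le8$. For the second bound, $\|U^{\rm H}J_k\|_{\rm F}^2$ and $\|J_kV\|_{\rm F}^2$ are sums of the squared norms of $w_k$ distinct rows.

Define
\[
\Rc_kZ=\frac{\langle J_k,Z\rangle}{\pi_kw_k}J_k,\qquad\Nc_k=\Rc_k-\mathcal G,
\]
where $\mathcal G=\E_{k\sim\pi}\Rc_k$ is the orthogonal projector onto Hankel matrices. For $X$ as in the statement and every $Z$,
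\begin{equation}\label{eq:orth}
\langle Z+\Nc_{k_j}Z,X\rangle=0 .
\end{equation}
If $Z=\Pc Z$, then \eqref{eq:two} gives $\|\Rc_kZ\|\le C\sqrt r\|Z\|_{\rm F}$. The Cauchy--Schwarz inequality on each anti-diagonal gives $\E\|\Rc_kZ\|^2\le8\|Z\|_\omega^2$. After centering,
\begin{equation}\label{eq:noise}
\|\Nc_kZ\|\le C\sqrt r\,\|Z\|_{\rm F},\qquad\E\|\Nc_kZ\|^2\le32\|Z\|_\omega^2 .
\end{equation}

\emph{Step 2: the first inequality.} The operator $\Pc\Rc_k\Pc$ is positive semidefinite, has norm at most $Cr$ by \eqref{eq:two}, and has mean at most the identity. Its variance therefore has norm at most $Cr$. Put $\bar\Nc=m^{-1}\sum_j\Nc_{k_j}$. By \eqref{eq:freedman}, $\|\Pc\bar\Nc\Pc\|\le1/2$ except with probability $2M^2\exp(-cm/r)$, which is at most $\delta'/3$ for large $C_1$. On this event, \eqref{eq:orth} and \eqref{eq:noise} with $Z=\Pc X$ give
\[
\tfrac12\|Z\|_{\rm F}^2\le|\langle\bar\Nc Z,\Pc_B^\perp X\rangle|\le C\sqrt r\,\|Z\|_{\rm F}\|\Pc_B^\perp X\|_* .
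\]
Since $\|Z\|_*\le\sqrt{2r}\|Z\|_{\rm F}$, we get $\|X\|_*\le C_2r\|\Pc_B^\perp X\|_*$ for a universal $C_2$.

\emph{Step 3: the second inequality.} We will choose a large constant $A$ and then a small constant $\kappa$. Use the Hilbert norm $|Z|=\lambda\|Z\|_\omega/\sqrt r$. Starting from $Z_0=\sgn B$, set
\[
Z_j=Z_{j-1}-\gamma_j(Z_{j-1}+\Pc\Nc_{k_j}Z_{j-1}),\qquad\gamma_j=\frac\kappa r\cdot\frac{\tanh|Z_{j-1}|}{|Z_{j-1}|},
\]
for $j\le m'=\lceil Ar\lambda/\kappa\rceil$, reading $\tanh(0)/0$ as $1$. Taking $C_1\ge2A/\kappa$ ensures $m'\le m$.

Write $x=|Z_{j-1}|$ and $D=Z_j-Z_{j-1}$. By \eqref{eq:two} and \eqref{eq:noise},
\[
\E_{j-1}D=-\gamma_jZ_{j-1},\qquad|D|\le C\kappa,\qquad\E_{j-1}|D|^2\le C\kappa^2r^{-1}\tanh^2x .
\]
The function $F(Z)=\cosh|Z|-1$ has gradient $Z\sinh|Z|/|Z|$ and Hessian at most $\cosh|Z|$ times the identity. For small $\kappa$, Taylor's formula gives
\[
\E_{j-1}F(Z_j)\le F(Z_{j-1})-\frac{\kappa-C\kappa^2}r\sinh x\tanh x\le\Big(1-\frac\kappa{2r}\Big)F(Z_{j-1}),
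\]
because $\sinh x\tanh x\ge\cosh x-1$. By \eqref{eq:two}, $|Z_0|\le C\lambda$. Hence $\E F(Z_{m'})\le\exp(C\lambda-A\lambda/2)$. Now $\|Z\|^2\le2rF(Z)$, and both $r$ and $1/\delta'$ are at most $\exp\lambda$. By Markov's inequality we can fix $A$, independently of $\kappa$, so that $\|Z_{m'}\|\le1/(20C_2r)$ except with probability $\delta'/3$.

Next consider $W=\sum_{j\le m'}\gamma_j\Nc_{k_j}Z_{j-1}$. We always have $\gamma_j\|Z_{j-1}\|_\omega\le\kappa/(\lambda\sqrt r)$. By \eqref{eq:noise}, inequality \eqref{eq:freedman} applies with $R=C\kappa/\lambda$ and $\sigma^2=CA\kappa/\lambda$. For small enough $\kappa$, it gives $\|W\|\le1/20$ except with probability $\delta'/3$.

Finally, by \eqref{eq:orth}, $X$ is orthogonal to
\[
\sum_{j\le m'}\gamma_j(Z_{j-1}+\Nc_{k_j}Z_{j-1})=Z_0-Z_{m'}+\Pc_B^\perp W .
\]
Thus $|\langle Z_0,X\rangle|\le\|Z_{m'}\|\|X\|_*+\|W\|\|\Pc_B^\perp X\|_*\le\frac1{10}\|\Pc_B^\perp X\|_*$.
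\end{proof}

\section{Splitting the aperture}

Throughout this appendix $N\ge2M_0^3$. Put $\eta=M_0^{-1/2}$. Then $Q\ge\eta^{-4}$ and $M_0\le M<2M_0$. Since $2r/\delta\ge4$, increasing $C_0$ makes $\eta$ as small as we wish. We identify $\Z_a$ with $[a]$ and write
\[
F_t=\{i\in[N]:i\equiv t\ (\mathrm{mod}\ a)\}.
\]
Each class $F_t$ has $M$ or $M+1$ elements.

\begin{lemma}\label{lem:prime}
If $\|\theta\|_\T>\eta/Q$, then $\Pr(\|a\theta\|_\T\le\eta)\le C\eta^{1/3}$.
\end{lemma}

\begin{proof}
By the Brun--Titchmarsh inequality \cite[Thm.~2]{mv}, an interval $(x,x+h]$ with $x>0$ and $h>q$ contains at most $2h/(\varphi(q)\log(h/q))$ primes in a given reduced class modulo $q$. By Chebyshev's bound, $(Q,2Q]$ contains at least $cQ/\log Q$ primes. So for any interval $J$ of length $|J|\ge qQ^{1/4}$ and any reduced class $j$,
\begin{equation}\label{eq:bt}
\Pr\big(a\in J,\ a\equiv j\ (\mathrm{mod}\ q)\big)\le\frac{C|J|}{\varphi(q)Q}.
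\end{equation}
By Dirichlet's approximation theorem, $\theta=b/q+\beta$ with $\gcd(b,q)=1$, $1\le q\le\sqrt Q$ and $|\beta|\le1/(q\sqrt Q)$. Note that $ab$ is coprime to $q$.

Suppose $q>\eta^{-2/3}$. Cut $(Q,2Q]$ into intervals with lengths between $qQ^{1/4}$ and $2qQ^{1/4}$. On each of them $a\beta$ varies by at most $2\eta$, so the event confines $ab/q$ modulo $1$ to an arc of length $4\eta$. By inclusion--exclusion this allows at most $4\eta\varphi(q)+d(q)$ reduced classes, where $d(q)$ is the number of divisors of $q$. Since $d(q)/\varphi(q)\le Cq^{-1/2}$, \eqref{eq:bt} bounds the probability by $C(\eta+q^{-1/2})\le C\eta^{1/3}$.

Suppose $q\le\eta^{-2/3}$. The event implies $|a\beta-j/q|\le\eta$ for an integer $j\equiv-ab\pmod q$. Here $j\ne0$. For $q\ge2$ this follows from coprimality, and for $q=1$ from $|a\beta|\ge Q\|\theta\|_\T>\eta$. As $\eta\le1/(2q)$, we get $1\le|j|\le4qQ|\beta|$. Each such $j$ confines $a$ to an interval of length $2\eta/|\beta|\ge Q^{1/4}$. By \eqref{eq:bt} with modulus one, the total probability is at most $Cq\eta\le C\eta^{1/3}$.
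\end{proof}

For a sequence $f$, put $\|f\|_\infty=\max_{i\in[N]}|f(i)|$ and define its discrepancy
\[
\Delta_f(t)=\frac aN\sum_{i\in F_t}f(i)-\frac1N\sum_{i\in[N]}f(i),\qquad t\in\Z_a .
\]
This function has mean zero. For functions on $\Z_a$, $\|\cdot\|_\infty$ is the maximum modulus and $\|\cdot\|_2$ is the root mean square. Part (ii) below uses the dyadic flow construction of \cite{marks}.

\begin{lemma}\label{lem:flow}
Let $f$ be a fixed $s$-term sum.
\begin{enumerate}
\item[(i)] $\E\|\Delta_f\|_\infty\le CsM_0^{-1/12}\|f\|_\infty$.
\item[(ii)] Whenever $\alpha_1\ne0$, there are functions $\Phi_1,\dots,\Phi_5$ on $\Z_a$, real if $f$ is real, such that
\[
\Delta_f(t)=\sum_{\nu=1}^5\big(\Phi_\nu(t)-\Phi_\nu(t+\alpha_\nu)\big).
\]
Setting $\Phi_\nu=0$ when $\alpha_1=0$, we have $\E[\max_\nu\|\Phi_\nu\|_\infty\mid a]\le Cs\|\Delta_f\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_f$.

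(i) Let $S$ be the shift on $\ell^2(\Z)$, and put
\[
g=\Big(\frac1{M_0}\sum_{h\in[M_0]}S^{ah}\Big)\Big(I-\frac1a\sum_{j\in[a]}S^j\Big)(f1_{[N]}).
\]
Summing over a residue class gives $\Delta(t)=\frac aN\sum_{i\equiv t}g(i)$. The support of $g$ meets each class in at most $3N/a$ points, so $\|\Delta\|_2^2\le\frac3N\sum_i|g(i)|^2$. The Fourier multiplier of the operator above has modulus at most
\[
\min\{1,(2M_0\|a\theta\|_\T)^{-1}\}\cdot\min\{2,2\pi a\|\theta\|_\T\}.
\]
This is at most $C\eta$ if $\|\theta\|_\T\le\eta/Q$ or $\|a\theta\|_\T>\eta$. By Lemma~\ref{lem:prime}, its expected square is at most $C\eta^{1/3}$ for every $\theta$. Parseval's identity now gives $\E\|\Delta\|_2\le CM_0^{-1/12}\|f\|_\infty$.

For $t\in[a]$ we have
\begin{equation}\label{eq:pieces}
\Delta(t)=\Big(\frac aN\sum_{h\in[M]}f(t+ah)-\frac1N\sum_{i\in[N]}f(i)\Big)+\frac aNf(t+aM)1_{\{t<N-aM\}} .
\end{equation}
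The bracket is an $(s+1)$-term sum in $t$, and the last term has modulus at most $\|f\|_\infty/M_0$. Lemma~\ref{lem:lev} gives $\|\Delta\|_\infty\le Cs(\|\Delta\|_2+\|f\|_\infty/M_0)$, which proves (i).

(ii) Fix $a$, and write $\alpha=(\alpha_1,\dots,\alpha_5)$. For $1\le L\le a$ let
\[
\Delta_L(t)=L^{-5}\sum_{v\in[L]^5}\Delta(t+v\cdot\alpha).
\]
Since $a$ is prime, $(v-v')\cdot\alpha$ is uniform on $\Z_a$ whenever $v\ne v'$. Therefore $\E\|\Delta_L\|_2^2=L^{-5}\|\Delta\|_2^2$.

We turn this into a uniform bound. Put $l=\lceil aL^{-5/2}\rceil\le a$. Let $\beta^2$, with $\beta\ge0$, be the fraction of pairs $(v,v')$ for which $(v-v')\cdot\alpha$ has cyclic distance less than $l-1$ from zero. Then $\E\beta^2\le L^{-5}+2(l-1)/a\le3L^{-5/2}$. Any arc of $l-1$ residues contains $v\cdot\alpha$ for at most a fraction $\beta$ of the $v$.

By \eqref{eq:pieces}, the periodic extension of $\Delta$ has at most two cuts per period. Between consecutive cuts it is a sum whose frequencies are among $0$ and those of $f$. Let $J$ be any window of $l$ consecutive integers. Then $J+v\cdot\alpha$ straddles a cut for at most a fraction $2\beta$ of the $v$. So on $J$ the function $\Delta_L$ is within $2\beta\|\Delta\|_\infty$ of an $(s+1)$-term sum. Lemma~\ref{lem:lev}, applied on each window, yields
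\[
\|\Delta_L\|_\infty\le Cs\big(\sqrt{a/l}\,\|\Delta_L\|_2+\beta\|\Delta\|_\infty\big).
\]
Taking expectations,
\begin{equation}\label{eq:box}
\E\|\Delta_L\|_\infty\le CsL^{-5/4}\|\Delta\|_\infty .
\end{equation}

Let $S_\nu\Phi(t)=\Phi(t+\alpha_\nu)$ and $B_\nu=(I+S_\nu^L)/2$. Then $\Delta_{2L}=B_1\cdots B_5\Delta_L$, so
\[
\Delta_L-\Delta_{2L}=\sum_{\nu=1}^5(I-S_\nu)\Big[\frac12\sum_{j\in[L]}S_\nu^jB_1\cdots B_{\nu-1}\Delta_L\Big].
\]
Each bracket is bounded by $L\|\Delta_L\|_\infty/2$. Telescope from $\Delta_1=\Delta$ to $\Delta_{L_*}$, where $L_*$ is the largest power of two not exceeding $a$. The remainder $\Delta_{L_*}$ has mean zero. If $\alpha_1\ne0$, partial summation along the cycle generated by $\alpha_1$ writes it as $(I-S_1)\Phi$ with $\|\Phi\|_\infty\le2L_*\|\Delta_{L_*}\|_\infty$. We obtain the required representation with
\[
\max_\nu\|\Phi_\nu\|_\infty\le2\sum_{L=2^j\le a}L\|\Delta_L\|_\infty .
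\]
Now use \eqref{eq:box} and $\sum_{j\ge0}2^{-j/4}<\infty$.
\end{proof}

Assume $y\neq0$. Merge equal frequencies in \eqref{eq:model} and discard zero amplitudes. Let the columns of $U$ be an orthonormal basis for the span of the remaining sinusoids on $[N]$. Let $U_t$ consist of the rows of $U$ in $F_t$, and put $I_t=\bigcup_{\nu=0}^5F_{t+\alpha_\nu}$. The next lemma corrects the approximate orthogonality of $U$ on each class to exact orthogonality.

\begin{lemma}\label{lem:weights}
Fix $c_0\in(0,1/10]$ and put $\varepsilon=c_0r^{-3/2}$. If $C_0$ is large enough in terms of $c_0$, the following hold with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(i)] The residues $\alpha_0,\dots,\alpha_5$ are distinct, each row of $\sqrt a\,U$ has norm at most $\varepsilon$, and $\|aU_t^{\rm H}U_t-I\|\le\varepsilon$ for all $t$.
\item[(ii)] There are real diagonal matrices $W_t$, $t\in\Z_a$, with $W_t(i,i)=0$ for $i\notin I_t$ and $|6W_t(i,i)-1|\le\varepsilon$ for $i\in I_t$, such that
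\begin{equation}\label{eq:exact}
\sum_tW_t=I,\qquad aU^{\rm H}W_tU=I\quad\text{for all }t .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the space of real-valued sums with frequencies $\tau_\ell-\tau_{\ell'}$, restricted to $[N]$. Its dimension is at most $r^2$. Choose a basis $\psi=(\psi_j)_j$ that is orthonormal for the uniform probability measure on $[N]$. By Lemma~\ref{lem:lev}, $\|\psi_j\|_\infty\le Cr^2$, and the rows of $\sqrt a\,U$ have squared norm at most $Cr^2/M_0$.

Apply Lemma~\ref{lem:flow}(i) to all the sequences $\psi_j$, $\psi_j\psi_{j'}$ and $i\mapsto N\overline{U_{i\ell}}U_{i\ell'}$. These are at most $3r^4$ sums, each with at most $r^4$ terms and bounded by $Cr^4$. Apply Lemma~\ref{lem:flow}(ii) to each $\psi_j$. By Markov's inequality, except with probability $\delta/4$, all the resulting discrepancies and functions $\Phi_\nu$ are bounded by
\[
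\xi=Cr^{12}\delta^{-1}M_0^{-1/12}.
\]
For large $C_0$, the quantities $r^4\xi/\varepsilon$ and $r^2/(M_0\varepsilon^2)$ are smaller than any prescribed constant, and the $\alpha_\nu$ are distinct except with probability $15/a\le\delta/4$. The entries of $aU_t^{\rm H}U_t-I$ are among the discrepancies just bounded, so (i) follows.

Similarly, $\Gamma_t=\frac aN\sum_{i\in F_t}\psi(i)\psi(i)^{\rm T}$ satisfies $\|\Gamma_t-I\|\le r^2\xi\le1/2$. Collect the discrepancies and flows of the $\psi_j$ into vectors $\Delta(t)$ and $\Phi_\nu(t)$. Define
\[
\Psi_\nu(t)=\sum_{\nu'=0}^5\Phi_\nu(t+\alpha_{\nu'})\quad(1\le\nu\le5),\qquad\Psi_0=-\sum_{\nu=1}^5\Psi_\nu .
\]
By Lemma~\ref{lem:flow}(ii),
\begin{equation}\label{eq:cancel}
\sum_{\nu=0}^5\Psi_\nu(t+\alpha_\nu)=\sum_{\nu=1}^5\big(\Psi_\nu(t+\alpha_\nu)-\Psi_\nu(t)\big)=-\sum_{\nu=0}^5\Delta(t+\alpha_\nu).
\end{equation}
For $i\in F_p$ with $p=t+\alpha_\nu$, set
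\[
W_t(i,i)=\tfrac16\big(1+\psi(i)^{\rm T}\Gamma_p^{-1}\Psi_\nu(p)\big).
\]
Then $|6W_t(i,i)-1|\le Cr^4\xi\le\varepsilon$. Since $\sum_{\nu=0}^5\Psi_\nu=0$, we have $\sum_tW_t=I$. By \eqref{eq:cancel},
\[
\frac aN\sum_iW_t(i,i)\psi(i)-\frac1N\sum_i\psi(i)=\frac16\sum_{\nu=0}^5\big(\Delta(t+\alpha_\nu)+\Psi_\nu(t+\alpha_\nu)\big)=0 .
\]
Each sequence $i\mapsto\overline{U_{i\ell}}U_{i\ell'}$ is a complex combination of the $\psi_j$. Hence $aU^{\rm H}W_tU=U^{\rm H}U=I$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We need a perturbation bound for polar factors that does not involve the condition number. Bounds of this kind are due to Li \cite{li}; we include a proof.

\begin{lemma}\label{lem:polar}
For invertible matrices $K$ and $D$ of the same size, both $\|\sgn(DK)-\sgn K\|_{\rm F}$ and $\|\sgn(KD)-\sgn K\|_{\rm F}$ are at most $\|D-I\|_{\rm F}+\|D^{-1}-I\|_{\rm F}$.
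\end{lemma}

\begin{proof}
Take polar decompositions $K=\Theta P$ and $DK=\Theta_1P_1$. Put $R=\Theta_1^{\rm H}\Theta$, $E=\Theta_1^{\rm H}(D-I)\Theta$ and $E_1=\Theta_1^{\rm H}(D^{-1}-I)^{\rm H}\Theta$. Then $P_1=(R+E)P$ and $P=P_1(R+E_1)$. Adding these gives
\[
(I-R)P+P_1(I-R)=EP+P_1E_1 .
\]
Use an eigenbasis of $P_1$ on the left and one of $P$ on the right. Each entry of $I-R$ is then a convex combination of the corresponding entries of $E$ and $E_1$. Since $\|\Theta_1-\Theta\|_{\rm F}=\|I-R\|_{\rm F}$, the first claim follows. Taking adjoints gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $|\mathcal O|\le42$ and $M<2M_0^3$, so $|\Omega|\le42(m+2)\le Cr\log(2r/\delta)$. Recovery is trivial for $y=0$, so let $y\ne0$.

For any matrices $B$ and $X$, pairing $B+X$ with the contraction $\sgn B+\sgn(\Pc_B^\perp X)$ gives
\begin{equation}\label{eq:subgrad}
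\|B+X\|_*\ge\|B\|_*+\|\Pc_B^\perp X\|_*-|\langle\sgn B,X\rangle| .
\end{equation}
If $N<2M_0^3$, then $M=N$, and Lemma~\ref{lem:base} and \eqref{eq:subgrad} prove the theorem.

Otherwise, condition on $a$ and the $\alpha_\nu$, and apply Lemma~\ref{lem:base} with $\delta'=\delta/84$ to each matrix
\[
B_o=\Hs_M\big((y_{o+ak})_k\big),\qquad o\in\mathcal O,
\]
where $y$ is extended to $\Z$ by \eqref{eq:model}. With overall probability at least $1-\delta$, the inequalities \eqref{eq:nsp} hold for all the $B_o$ and the conclusions of Lemma~\ref{lem:weights} hold. We work on this event. The constant $c_0$ is fixed in Step 3.

The Vandermonde factorization gives $H:=\Hs_N(y)=UKU^{\rm T}$ with $K$ invertible. Put $\Theta=\sgn K$. Let $g$ be feasible with $\|\Hs_N(g)\|_*\le\|H\|_*$, and put $X=\Hs_N(g-y)$. We must show that $X=0$.

\emph{Step 1: splitting the norm.} For any $N\times N$ matrix $Z$, let $Z^{(t)}$ be $W_t^{1/2}ZW_{-t}^{1/2}$ restricted to $I_t\times I_{-t}$. For unit vectors $u,v$, \eqref{eq:exact} and the Cauchy--Schwarz inequality give $\sum_t\|W_t^{1/2}u\|\|W_{-t}^{1/2}v\|\le1$. Applying this to an SVD of $Z$ yields
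\begin{equation}\label{eq:pinch}
\sum_t\|Z^{(t)}\|_*\le\|Z\|_* .
\end{equation}
By \eqref{eq:exact}, $\widetilde U_t=\sqrt a\,W_t^{1/2}U$ has orthonormal columns. Ignoring its zero rows, we have
\[
H^{(t)}=a^{-1}\widetilde U_tK\widetilde U_{-t}^{\rm T},\qquad\sgn H^{(t)}=\widetilde U_t\Theta\widetilde U_{-t}^{\rm T},\qquad\|H^{(t)}\|_*=\|H\|_*/a .
\]
Thus \eqref{eq:pinch} is an equality for $Z=H$.

\emph{Step 2: the blocks of one piece.} Fix $t$ and put $\rho=\|\Pc_{H^{(t)}}^\perp X^{(t)}\|_*$. The set $I_t\times I_{-t}$ consists of $36$ blocks $F_p\times F_q$, where $p,q\in[a]$, $p\equiv t+\alpha_\nu$ and $q\equiv-t+\alpha_{\nu'}$. For each of them, $o=p+q$ belongs to $\mathcal O$. Let $X_{pq}$ be the corresponding block of $X$, and let $X_{pq}^\circ$ be its leading $M\times M$ part. Let $U_p^\circ$ be the first $M$ rows of $U_p$. Then
\[
B_o=U_p^\circ K(U_q^\circ)^{\rm T},\qquad X_{pq}^\circ=\Hs_M(h),\quad h_k=(g-y)_{o+ak},
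\]
and $h_k=0$ for every $k\in\Lambda$ for which it is defined. By Lemma~\ref{lem:weights}(i),
\begin{equation}\label{eq:near}
\|a(U_p^\circ)^{\rm H}U_p^\circ-I\|\le2\varepsilon\quad\text{for all }p,
\end{equation}
so each $U_p^\circ$ has full column rank.

Remove the weights from the decomposition $X^{(t)}=\Pc_{H^{(t)}}X^{(t)}+\Pc_{H^{(t)}}^\perp X^{(t)}$. On $I_t\times I_{-t}$ this gives $X=UR+R'U^{\rm T}+Z$ for some matrices $R,R'$ and $Z$, with $\|Z\|_*\le6\rho/(1-\varepsilon)\le7\rho$. On the leading part of the block $F_p\times F_q$, the operator $\Pc_{B_o}^\perp$ annihilates the first two terms. Hence $\|\Pc_{B_o}^\perp X_{pq}^\circ\|_*\le7\rho$, and \eqref{eq:nsp} gives
\begin{equation}\label{eq:block}
|\langle\sgn B_o,X_{pq}^\circ\rangle|\le0.7\rho,\qquad\|X_{pq}\|_*\le3\|X_{pq}^\circ\|_*\le Cr\rho .
\end{equation}
To justify the factor $3$, note that $X_{pq}$ has at most one extra row and one extra column. Since $2M-1,2M\in\Lambda$, each consists of $h_M,\dots,h_{2M-2}$ followed by zeros. Its norm is therefore at most that of the last row of $X_{pq}^\circ$. In particular, $\rho=0$ forces $X^{(t)}=0$.

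\emph{Step 3: each piece is uniquely optimal.} We have
\[
\langle\sgn H^{(t)},X^{(t)}\rangle=\frac1{36}\sum_{p,q}\langle E_{pq},X_{pq}\rangle,
\]
where $E_{pq}$ is the $F_p\times F_q$ block of $a(6W_t)U\Theta U^{\rm T}(6W_{-t})$. Pad $M\times M$ matrices with zeros where necessary. By Lemma~\ref{lem:weights},
\[
\|E_{pq}-aU_p^\circ\Theta(U_q^\circ)^{\rm T}\|\le C\varepsilon .
\]
Take polar decompositions $\sqrt a\,U_p^\circ=V_pP_p$. By \eqref{eq:near}, $\|P_p-I\|\le2\varepsilon$. Moreover,
\[
aU_p^\circ\Theta(U_q^\circ)^{\rm T}=V_p(P_p\Theta P_q^{\rm T})V_q^{\rm T},\qquad\sgn B_o=V_p\sgn(P_pKP_q^{\rm T})V_q^{\rm T}.
\]
Two applications of Lemma~\ref{lem:polar} give $\|\sgn(P_pKP_q^{\rm T})-\Theta\|\le C\sqrt r\,\varepsilon$. Consequently $\|E_{pq}-\sgn B_o\|\le C\sqrt r\,\varepsilon$. By \eqref{eq:block},
\[
|\langle\sgn H^{(t)},X^{(t)}\rangle|\le(0.7+Cr^{3/2}\varepsilon)\rho\le0.8\rho,
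\]
once $c_0$ is a small enough universal constant. By \eqref{eq:subgrad}, $\|H^{(t)}+X^{(t)}\|_*\ge\|H^{(t)}\|_*$, with equality only if $X^{(t)}=0$.

\emph{Step 4: joining the pieces.} Steps 1 and 3 give
\[
\|H\|_*\ge\|H+X\|_*\ge\sum_t\|H^{(t)}+X^{(t)}\|_*\ge\sum_t\|H^{(t)}\|_*=\|H\|_* .
\]
So equality holds throughout, and every $X^{(t)}$ vanishes. Let $H+X=\sum_l\sigma_lu_lv_l^{\rm H}$ be a compact SVD. By the Cauchy--Schwarz inequality,
\[
\sum_l\sigma_l=\sum_t\langle\sgn H^{(t)},(H+X)^{(t)}\rangle\le\sum_l\sigma_l\Big(\sum_t\|\widetilde U_t^{\rm H}W_t^{1/2}u_l\|^2\Big)^{1/2}.
\]
Since $\sum_t\|W_t^{1/2}u_l\|^2=1$, each $W_t^{1/2}u_l$ must lie in the range of $\widetilde U_t$. Thus, for fixed $l$, there are vectors $x_t$ with $u_l=Ux_t$ on $I_t$. The sets $I_t$ and $I_{t+\alpha_1}$ share the class $F_{t+\alpha_1}$, on which $U$ has full column rank. So $x_t=x_{t+\alpha_1}$. As $\alpha_1$ generates $\Z_a$, all the $x_t$ agree, and $u_l$ lies in the range of $U$.

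It follows that every column of $X$ lies in the range of $U$. A column with index in $F_{-t}$ vanishes on $F_t$, because $X^{(t)}=0$. Since $U_t$ has full column rank, that column is zero. Hence $X=0$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

The first proof combines Dirac combs, as in \cite{crt}, with a volume argument of the kind used for symmetric polytopes in \cite{bn}. The second uses a classical Riesz product.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $p=\lfloor r/2\rfloor$ and $L=\lfloor N/p\rfloor\ge2$. Then $pL\ge N/2$ and $1/L\le r/N$. For $j\in[p]$ and $l\in[L]$, define the $p$-term sum
\[
x^{j,l}_k=1_{\{k\equiv j\ (\mathrm{mod}\ p)\}}\,\e\big(lk/(pL)\big).
\]
After grouping rows and columns modulo $p$, the matrix $\Hs_N(x^{j,l})$ is block diagonal. It has $p$ rank-one blocks with unimodular entries and side lengths $L$ or $L+1$. The nuclear norm of a block is the geometric mean of its side lengths, so $\|\Hs_N(x^{j,l})\|_*\le N$. If $l\ne l'$, corresponding blocks have inner product of modulus at most $1$, so their Frobenius distance is at least $\sqrt{2L^2-2}\ge L$. Hence
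\[
\|\Hs_N(x^{j,l}-x^{j,l'})\|_*\ge pL\ge N/2 .
\]

Fix $\Omega$, and let $m_j$ count its elements congruent to $j$ modulo $p$. Give $\mathbb{C}^\Omega$ the norm $\|v\|_\Omega=\min\{\|\Hs_N(g)\|_*:g|_\Omega=v\}$. For fixed $j$, the vectors $x^{j,l}|_\Omega$ lie in the ball of radius $N$ of a subspace of real dimension $2m_j$. By comparing volumes, this ball can be partitioned into at most $11^{2m_j}\le\exp(5m_j)$ cells of diameter at most $2N/5$.

Independent uniform indices $l,l'$ are therefore distinct and give points of the same cell with probability at least $\exp(-5m_j)-1/L$. In that case the $r$-term sum $y=x^{j,l}-x^{j,l'}$ does not solve \eqref{eq:emac}, since the optimal value is at most $2N/5$. Averaging over $j$ and $\Omega$ and using Jensen's inequality,
\[
\delta\ge\exp(-5\,\E|\Omega|/p)-r/N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
Take $y_k=1+\e(k/N)-\e(2k/N)$. The three sinusoids are orthogonal on $[N]$, so $\mu_k=n/N$ for all $k$ and $\|\Hs_N(y)\|_*=3N$. Also $|y_k|\le\sqrt5$.

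Call a nonempty set $S\subset\Omega$ dependent if $\sum_{k\in S}c_kk=0$ for some integers with $0<|c_k|\le5$. The coefficients and the $|S|-1$ smallest elements determine the largest. So a dependent set exists with probability at most
\[
\sum_{j\ge1}\binom n{j-1}(10m/n)^j\le10m\exp(10m)/n .
\]

Suppose there is none, and put $\kappa=5\sqrt5/4<3$. The Fej\'er kernel of degree $4$ has mean $1$ and first Fourier coefficient $4/5$. By translating it and mixing it with the constant $1$, we obtain trigonometric polynomials $P_k\ge0$ of degree at most $4$, with mean $1$ and $\int_0^1P_k(\theta)\e(\theta)d\theta=y_k/\kappa$. Put
\[
R(\theta)=\prod_{k\in\Omega}P_k(k\theta),\qquad g_j=\kappa\int_0^1R(\theta)\e(j\theta)\,d\theta .
\]
Since no set is dependent, expanding the product shows that $\int_0^1R=1$ and $g_k=y_k$ for $k\in\Omega$. The Hankelization of a unit-modulus sinusoid has nuclear norm $N$, and $R\ge0$. Hence $\|\Hs_N(g)\|_*\le\kappa N<3N$, and $y$ is not a solution.
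\end{proof}

\end{document}
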